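# Matching n Minimal Residual Steps on Affine Nonexpansive Mappings Takes Exactly n(n+3)/2 Inner Products

Claude

*Autonomous unpublished manuscript*

**Abstract:** Three-term conjugate gradient directions have been proposed for finding fixed points of nonexpansive mappings, in particular for enforcing the hard constraints of inconsistent split feasibility problems. The proposal rests on an analogy with gradient mappings. For an affine gradient mapping, $2n$ inner products suffice to attain the residual of $n$ steps of the generalized minimal residual method (GMRES). We determine the corresponding number for general affine nonexpansive mappings. Our methods work in exact arithmetic and obtain numbers from vectors only through inner products. They may use random choices, auxiliary vectors, and any prescribed finite number of products with the linear part of the mapping and its transpose. In the worst case over all dimensions, exactly $n(n+3)/2$ inner products are needed to come within any fixed factor of the GMRES residual. With one inner product fewer, there are instances on which a method makes almost no progress, although $n+1$ GMRES steps reduce the residual by any prescribed factor. Consequently, every recurrence with boundedly many inner products and evaluations per iteration is quadratically slower than GMRES on some nonexpansive mapping. We also obtain an asymptotically sharp trade-off between stored vectors and evaluations.

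**Keywords:** Faber–Manteuffel theorem; fixed point; GMRES; lower complexity bound; nonexpansive mapping; three-term conjugate gradient method

**Mathematics Subject Classification:** 47H09; 65F10; 68Q17; 90C25

## 1 Introduction

In an inconsistent split feasibility problem, no point satisfying the hard constraints satisfies all the soft ones. Iiduka [10] represents the hard constraints by the fixed point set $\mathrm{Fix}(T)$ of a nonexpansive mapping $T\colon\mathbb R^N\to\mathbb R^N$ and minimizes the violation of the soft constraints over that set. To approach $\mathrm{Fix}(T)$ quickly, he replaces the residual $T(x)-x$ by a *three-term conjugate gradient direction*. Without its objective step and auxiliary projection, his Algorithm 2.1 reads

$$
\begin{aligned}
d_{j+1}&:=T(x_j)-x_j+\beta_j^{(1)}d_j+\beta_j^{(2)}w_j,\\
x_{j+1}&:=\gamma_jx_0+(1-\gamma_j)(x_j+\mu d_{j+1}).
\end{aligned}\tag{1.1}
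$$

The motivation is that $T(x)-x$ is a steepest descent direction when $T$ is a gradient step for a convex function. The analysis in [10] requires $\beta_j^{(i)}\to0$, and the evidence for acceleration is numerical. Related methods in [11] use line searches and the classical conjugate gradient formulas. This paper asks whether any rule for choosing the coefficients can make the analogy hold.

The worst-case rate is not the issue. Halpern's iteration attains the optimal bound with fixed coefficients [13, 21]. The distinctive property of conjugate gradient methods is that they find the best point of a Krylov space on each individual linear problem. Accordingly, let

$$T(x)=Sx+b,\qquad \|S\|_2\le1,$$

where $\|\cdot\|_2$ is the spectral norm, and translate the initial point to $0$. Define

$$
\begin{aligned}
r_n(T)&:=\min\{\|x-T(x)\|: x\in\operatorname{span}\{b,Sb,\dots,S^{n-1}b\}\}\\
&=\min\{\|q(S)b\|:\deg q\le n,\ q(1)=1\}.
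\end{aligned}\tag{1.2}
$$

This is the residual after $n$ steps of GMRES [23], which uses order $n^2$ inner products. When $T$ is a gradient mapping, $S$ is symmetric, and a short recurrence attains $r_n(T)$ with order $n$ inner products [20].

We consider the following class of methods. A method holds a list of vectors, initially consisting of $b=T(0)$, and performs finitely many operations of four kinds.

- **(O1)** Append a linear combination of listed vectors.
- **(O2)** Append $Sv$ or $S^\top v$ for a listed vector $v$. We call this a *product*.
- **(O3)** Append any explicitly specified vector of $\mathbb R^N$.
- **(O4)** Receive the exact value of $\langle v,v'\rangle$ for listed vectors $v,v'$.

It then designates a listed vector $x$ as its output. Its *record* consists of a random seed and the numbers received in (O4). Every choice may be an arbitrary Borel function of $S$ and the record so far. A *$(k,t)$-method* uses at most $k$ inner products and at most $t$ products, whatever the answers are.

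Evaluating $T$ costs one product, and reading a coordinate costs one inner product. The class contains (1.1) with coefficients computed from inner products, with or without line searches on the residual. It also contains Anderson acceleration and the unpreconditioned forms of restarted GMRES, BiCG, QMR, BiCGSTAB, IDR($s$), LSQR, and sketched GMRES [16].

**Problem 1.1.** *Given $n\ge1$, find the least $k$ for which there are finite numbers $t$ and $\Gamma$, independent of $N$, and a $(k,t)$-method that achieves*

$$\|x-T(x)\|\le\Gamma\, r_n(T)$$

*with probability at least $1/2$ for every affine nonexpansive $T$ with a fixed point.*

The closest earlier result is the theorem of Faber and Manteuffel [8], which answered a question of Golub; see [14] for its history. Apart from matrices with a minimal polynomial of low degree, it allows an optimal short recurrence only when the adjoint is a polynomial of low degree in the matrix. That theorem concerns exact optimality at every step and one particular form of recurrence. Other forms succeed for further matrices, such as isometries [3, 12]. It does not exclude a short recurrence that comes within a factor of two of $r_n(T)$ after $10n$ steps.

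The examples in [15] compare particular methods. The lower bounds in [4, 5, 6, 17] apply to general methods but count only matrix-vector products. Rabin [22] proved a quadratic bound for solving a linear system exactly from scalar products with its rows, which is a different information model. To our knowledge, no superlinear lower bound for Problem 1.1 was known.

We prove that the answer to Problem 1.1 is exactly

$$\kappa_n:=\frac{n(n+3)}2 .$$

Thus randomization, transposes, auxiliary vectors, extra evaluations, and an arbitrarily large factor $\Gamma$ together do not save a single inner product over the normal equations.

This is a worst-case statement in exact arithmetic. The hard instances depend on $n$, $t$, and the tolerance. They have large dimension and widely separated scales. We count inner products rather than arithmetic operations, and preconditioners lie outside the model.

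The main step shows that an approximate null vector of a positive semidefinite matrix cannot be found from adaptive linear measurements while two degrees of freedom remain unmeasured. It uses the fact that symmetric matrices with a double zero eigenvalue have codimension three. This count goes back to von Neumann and Wigner [18] and also underlies generic nondegeneracy in semidefinite programming [1]. We also borrow the dilation of contractions [24], the use of rotation invariance against adaptive queries [4], and the idea of building a matrix with prescribed Krylov behavior [9].

Section 2 solves Problem 1.1 and derives the storage trade-off. Section 3 applies the result to iteration (1.1) and to compositions of projections. Section 4 summarizes the consequences.

## 2 Methods Based on Inner Products and Their Complexity Analyses

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product on vectors, and for the Frobenius norm and inner product on matrices.

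The upper bound comes from the following classical form of the minimal residual method.

**Algorithm 2.1.**

*Step 0. Put $u_0:=b$ and compute $u_j:=(I-S)u_{j-1}$ for $j=1,\dots,n$.*

*Step 1. Obtain $\langle u_i,u_j\rangle$ for $0\le i\le j\le n$ with $j\ge1$.*

*Step 2. Solve the normal equations for minimizing $\|u_0-\sum_{j=1}^n\xi_ju_j\|$, and output $x:=\sum_{j=1}^n\xi_ju_{j-1}$.*

This is a deterministic $(\kappa_n,n)$-method with residual $r_n(T)$. If $S$ is symmetric, then $\langle u_i,u_j\rangle$ depends only on $i+j$, so $2n$ inner products suffice.

### 2.1 Complexity analysis when storage is unrestricted

**Theorem 2.1.** *Let $n,t\ge1$ and $\varepsilon\in(0,1)$. For each of the statements below, there are a dimension $N$, a matrix $S$ with $\|S\|_2\le1$ and $I-S$ invertible, and a random vector $b\neq0$ such that the statement holds for $T(x)=Sx+b$ and the output $x$ of every $(\kappa_n-1,t)$-method.*

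*(i) With probability at least $1-\varepsilon$,*
$$\|x-T(x)\|>r_n(T)/\varepsilon .$$

*(ii) We always have $r_{n+1}(T)\le\varepsilon\|b\|$, whereas, with probability at least $1-\varepsilon$,*
$$\|x-T(x)\|\ge(1-\varepsilon)\|b\|.$$

*In particular, the answer to Problem 1.1 is $\kappa_n$.*

The probabilities refer to $b$ and the independent seed. By Fubini's theorem, each method also has a fixed $b$ for which the same probability bound holds over the seed alone.

### 2.2 Proof of Theorem 2.1

We may increase $t$, so assume $t\ge n$. Put

$$d:=n+1,\qquad D:=d(d+1)/2=\kappa_n+1 .$$

Index the coordinates of $\mathbb R^d$ by $0,\dots,n$. Let $\mathbb S^d$ be the $D$-dimensional space of real symmetric $d\times d$ matrices, and define

$$\Omega:=\{G\in\mathbb S^d:G\succeq0,\ \|G\|\le1\},\qquad
\mathcal Z:=\{G\in\mathbb S^d:\operatorname{rank}G\le d-2\}.$$

The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $d$.

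Under Lebesgue measure on $\mathbb S^d$, the eigenvectors are uniformly distributed and the eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$ [2, Section 4.1]. A matrix within distance $u$ of $\mathcal Z$ has two eigenvalues in $[-u,u]$. Hence, for any radius $R$ depending only on $d$,

$$\operatorname{vol}\{G:\|G\|\le R,\ \operatorname{dist}(G,\mathcal Z)\le u\}\lesssim u^3. \tag{2.1}$$

A *$k$-scheme* successively measures $y_i=\langle M_i,G\rangle$ for $i=1,\dots,k$, where $M_i\in\mathbb S^d$ is a Borel function of the earlier answers. It then outputs a unit vector $p_y\in\mathbb R^d$ that is a Borel function of $y=(y_1,\dots,y_k)$. We only need $k\le D-2$. By orthogonalizing and replacing redundant measurements with new ones, we may assume that $M_1,\dots,M_k$ are always orthonormal.

The matrices producing the answers $y$ form an affine subspace $L_y$ of dimension $D-k$, which we call a *leaf*. Applying Fubini's theorem once for each measurement gives, for every Borel set $X\subset\mathbb S^d$,

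$$\operatorname{vol}X=\int_{\mathbb R^k}\operatorname{vol}_{L_y}(X\cap L_y)\,dy. \tag{2.2}$$

Only leaves with $\|y\|\le1$ meet $\Omega$. For $\rho>0$, put

$$K_y:=L_y\cap\Omega,\qquad F_y(\rho):=\{G\in K_y:p_y^\top Gp_y\le\rho\}.$$

Our first aim is to show that $\bigcup_yF_y(\rho)$ has volume $o(\rho)$, uniformly over all schemes.

**Lemma 2.1.** *Let $G,G'\in\Omega$ be distinct, and let $p$ be a unit vector with $p^\top Gp\le\rho$ and $p^\top G'p\le\rho$. Put $\zeta:=\sqrt\rho/\|G-G'\|$. Then the line through $G$ and $G'$ contains a matrix of norm at most $1+2\sqrt d$ within distance $(4+8\sqrt d)\zeta$ of $\mathcal Z$.*

*Proof.* If $\zeta\ge1/8$, take $G$ itself, since $0\in\mathcal Z$. Suppose $\zeta<1/8$, and put $E:=(G'-G)/\|G'-G\|$ and $\Pi:=I-pp^\top$.

Since $G^2\preceq G$, we have $\|Gp\|\le\sqrt\rho$, and likewise for $G'$. Together with $\|G-G'\|\le2$, this gives $\|Gp\|\le2\zeta$ and $\|Ep\|\le2\zeta$. Every symmetric $H$ satisfies

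$$\|H-\Pi H\Pi\|=\|Hpp^\top+pp^\top H\Pi\|\le2\|Hp\|. \tag{2.3}$$

Thus $\|\Pi E\Pi\|\ge1/2$, and the compression of $E$ to $p^\perp$ has an eigenvalue of modulus at least $1/(2\sqrt d)$.

The least eigenvalue of the compression of $G+\tau E$ to $p^\perp$ is therefore nonpositive at one of $\tau=\pm2\sqrt d$. It is nonnegative at $\tau=0$, so it vanishes for some $|\tau|\le2\sqrt d$. For this $\tau$, we have $\Pi(G+\tau E)\Pi\in\mathcal Z$. Applying (2.3) to $G+\tau E$ proves the lemma. □

**Lemma 2.2.** *Let $k\le D-2$, $0<\rho\le1$, and $w>0$. Suppose that a $k$-scheme also selects, in a Borel manner, slabs*

$$\Sigma_y=\{G\in L_y:|\langle E_y,G\rangle-c_y|\le w\},$$

*where $E_y$ is a unit matrix parallel to $L_y$. Then*

$$\operatorname{vol}\bigcup_y\big(F_y(\rho)\cap\Sigma_y\big)\lesssim w\rho^{1/4}.$$

*Proof.* Append $D-2-k$ measurements orthogonal to $E_y$, keeping the same output. The leaves become planes, and the slabs become strips of width $2w$. Put $u:=\rho^{1/4}$.

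If $\operatorname{diam}F_y(\rho)\le u$, then $F_y(\rho)\cap\Sigma_y$ has area at most $2wu$. By (2.2), these leaves contribute $\lesssim wu$.

If $\operatorname{diam}F_y(\rho)>u$, Lemma 2.1 applies with $\zeta<u$. Hence $L_y$ contains a disc of radius $u$ inside the set

$$\{G:\|G\|\le2+2\sqrt d,\ \operatorname{dist}(G,\mathcal Z)\le(5+8\sqrt d)u\}.$$

By (2.1) and (2.2), these $y$ lie in a set of measure $\lesssim u^3/u^2=u$. Each such leaf contributes area at most $4w$, so their total contribution is also $\lesssim wu$. □

The slab estimate is weak on leaves that only graze the positive semidefinite cone. The next lemma controls those leaves by induction on the number of measurements.

**Lemma 2.3.** *For $0\le k\le D-2$ and $\rho>0$, every $k$-scheme satisfies*

$$\operatorname{vol}\bigcup_yF_y(\rho)\lesssim\rho^{\,1+8^{-k-1}}.$$

*Proof.* Define the *depth* of a nonempty compact set $K\subset\Omega$ by $\operatorname{dep}K:=\max_{G\in K}\lambda_{\min}(G)$. Let $V_k(\rho)$ be the supremum, over $k$-schemes, of the volume in the statement. Let $U_k(h)$ be the supremum of the volume of the union of those $K_y$ whose depth is at most $h$. We shall prove that, for $\gamma=8^{-k}$,

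$$U_k(h)\lesssim h^{1+\gamma}\ \ (h>0)\quad\Longrightarrow\quad V_k(\rho)\lesssim\rho^{1+\gamma/8}\ \ (\rho>0), \tag{2.4}$$

and that, for $k<D-2$,

$$U_{k+1}(h)\le2V_k(dh). \tag{2.5}$$

Since $U_0(h)=0$ for $h<d^{-1/2}$, we have $U_0(h)\lesssim h^2$. The lemma then follows by induction.

To prove (2.4), we may assume that $\rho$ is so small that $\theta:=\rho^{1/8}\ge2\rho$. Suppose that $K_y$ has depth $h>\rho$, attained at $G_*$. For $\rho/h<\lambda<1$, the set $(1-\lambda)K_y+\lambda G_*$ lies in $K_y\setminus F_y(\rho)$. Comparing volumes and letting $\lambda\downarrow\rho/h$ gives

$$\operatorname{vol}_{L_y}F_y(\rho)\le\frac{D\rho}{h}\operatorname{vol}_{L_y}K_y .$$

This inequality is trivial for $0<h\le\rho$. The sets $K_y$ of depth zero have total volume zero by hypothesis. Grouping the other depths dyadically, we find that leaves of depth at most $\theta$ contribute at most

$$\sum_{j\ge0}\frac{2D\rho}{2^{-j}\theta}\,U_k(2^{-j}\theta)\lesssim\rho\,\theta^\gamma=\rho^{1+\gamma/8}.$$

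Now suppose that $\operatorname{dep}K_y>\theta$ and $F_y(\rho)\ne\emptyset$. The function $G\mapsto p_y^\top Gp_y$ varies by at least $\theta/2$ on $K_y$, which has diameter at most $2$. Its gradient along $L_y$ therefore has norm at least $\theta/4$. Hence $F_y(\rho)$ lies in the slab of half-width $4\rho/\theta$ around the zero set of this function. By Lemma 2.2, such leaves contribute $\lesssim\rho^{5/4}/\theta=\rho^{9/8}$. This proves (2.4).

To prove (2.5), fix a nonempty $K_y$ after $k$ measurements, and let $M$ be the next measurement. Since $\lambda_{\min}$ is concave, the function

$$c\mapsto\operatorname{dep}\{G\in K_y:\langle M,G\rangle=c\}$$

is concave on its interval of definition. The slices of depth at most $h$ thus form at most two convex sets $K^+$ and $K^-$, on whose closures $\lambda_{\min}\le h$.

We have $\lambda_{\min}(G)=\min\{\langle H,G\rangle:H\succeq0,\ \operatorname{tr}H=1\}$. The minimax theorem therefore gives matrices $H^\pm\succeq0$ of trace one with $\langle H^\pm,G\rangle\le h$ on $K^\pm$. A leading unit eigenvector $p^\pm$ of $H^\pm$ satisfies $p^\pm(p^\pm)^\top\preceq dH^\pm$. Consequently,

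$$(p^\pm)^\top Gp^\pm\le dh\qquad(G\in K^\pm).$$

These conditions are semialgebraic in $y$ and the measurement matrices, so $p^\pm$ can be chosen as Borel functions of $y$. They are the outputs of two $k$-schemes, which proves (2.5). □

From now on, let $\gamma:=8^{-(D-1)}$ and $0<\eta\le1/(16d^2)$. Let $\Omega_\eta$ consist of those $G\in\Omega$ for which:

- the least eigenvalue lies in $[\eta/2,\eta]$;
- all other eigenvalues lie in $[1/(2d),1/d]$;
- a unit eigenvector $v$ for the least eigenvalue satisfies $|v_n|\ge1/2$.

The eigenvalue density gives

$$\operatorname{vol}\Omega_\eta\gtrsim\eta. \tag{2.6}$$

Call a square matrix $S_0$ *admissible* if $\|S_0\|_2\le1$ and $I-S_0$ is invertible. Let $\mathcal P$ be the set of real polynomials $q$ with $\deg q\le2t+1$ and $q(1)=1$. The next lemma reduces general methods to schemes.

**Lemma 2.4.** *Let $a\ge1$ be an integer and let $\alpha\in(0,1)$. There is a constant $C$, depending only on $n,t,a,\alpha$, with the following property. Let $S_0\in\mathbb R^{a\times a}$ be admissible, let $Y_0\in\mathbb R^{a\times(d+1)}$, let $G$ be uniform on $\Omega_\eta$, and put*

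$$Y:=Y_0\operatorname{diag}(G^{1/2},1).$$

*Then there are a nonrandom admissible $S$ and a random $b$, defined jointly with $G$, such that $\|q(S)b\|=\|q(S_0)Y\|$ for all polynomials $q$. Moreover, every $(D-2,t)$-method has the following properties.*

*(a) Its record determines a polynomial $q\in\mathcal P$ such that, with probability at least $1-\alpha$,*
$$\|x-T(x)\|\ge(1-\alpha)\|q(S_0)Y\|.$$

*(b) Every unit vector $p\in\mathbb R^d$ that is a Borel function of its record satisfies*
$$\Pr(p^\top Gp\le\rho)\le C\rho^{1+\gamma}/\eta\qquad(\rho>0).$$

*Proof.* *Construction.* Put $\Delta:=(I-S_0S_0^\top)^{1/2}$, and define $S_1$ on $(\mathbb R^a)^{t+1}$ by

$$S_1(z_0,\dots,z_t):=(S_0z_0+\Delta z_1,z_2,\dots,z_t,0).$$

Then $S_1S_1^\top=\operatorname{diag}(I,\dots,I,0)$. Also, $S_1$ is block triangular with diagonal blocks $S_0,0,\dots,0$. Hence it is admissible.

Suppose that $z$ is supported on block $0$. A word of length $j<t$ in $S_1,S_1^\top$ sends $z$ into blocks $0,\dots,j$, where $S_1S_1^\top$ is the identity. By cancellation, every word of length at most $t$ acts on $z$ as $(S_1^\top)^iS_1^j$, with $i+j\le t$ and $i,j$ determined by the word. Moreover,

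$$S_1^t(S_1^\top)^iS_1^jz=S_1^{t-i+j}z. \tag{2.7}$$

Put $a_1:=a(t+1)$ and $s:=2Da_1$. Fix an integer

$$\ell\ge\max\{s+d+2,\ (d+1)s/\alpha^3\}.$$

Identify $\mathbb R^N$ with $\mathbb R^{a_1\times\ell}$, and let $S$ be left multiplication by $S_1$. Let $\bar Y$ be $Y$ followed by $at$ zero rows. Choose $U\in\mathbb R^{(d+1)\times\ell}$ uniformly among matrices with orthonormal rows, independently of $G$, and set $b:=\bar YU$. Then $S$ is admissible and $\|q(S)b\|=\|q(S_0)Y\|$.

*What the method observes.* Every listed vector has the form $W\bar YU+w$, where $W$ is a linear combination of words of length at most $t$ in $S_1,S_1^\top$. Both $W$ and the *explicit part* $w$ are determined by the record so far. An inner product of two listed vectors equals

$$\operatorname{tr}(W^\top W'\bar Y\bar Y^\top)+\langle W\bar YU,w'\rangle+\langle w,W'\bar YU\rangle+\langle w,w'\rangle. \tag{2.8}$$

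The first term is affine in $G$.

Before each inner product is answered, extend an orthonormal sequence in $\mathbb R^\ell$ so that its span contains the rows of $w$ and $w'$. At the end, do the same for the explicit part of the output, and pad the sequence to length $s$. Write it as $O=[o_1,\dots,o_s]$, and put $U':=UO$.

Fix $G$ and the seed. By (2.8), each $o_j$ is a function of $Uo_1,\dots,Uo_{j-1}$. Conditional on these vectors, the law of $U$ is invariant under right multiplication by orthogonal matrices fixing $o_1,\dots,o_{j-1}$. Thus the conditional law of $Uo_j$ does not depend on the choice of $o_j$. It follows that $U'$ has the law of the first $s$ columns of $U$ and is independent of $G$ and the seed.

This corner of a uniformly distributed orthogonal matrix has density proportional to

$$\det(I-U'U'^\top)^{(\ell-s-d-2)/2}$$

on $\{\|U'\|_2<1\}$ [7, Chapter 7]. By the choice of $\ell$, the density is bounded. Furthermore, $\mathbb E\|U'\|^2=(d+1)s/\ell\le\alpha^3$, so

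$$\Pr(\|U'\|>\alpha)\le\alpha. \tag{2.9}$$

*Proof of (a).* Write the output as $x=Wb+w$. By (2.7), $S^tWb=\pi(S)b$ for a polynomial $\pi$ of degree at most $2t$ determined by the record. Hence

$$S^t(T(x)-x)=q(S)b-(I-S)S^tw,\qquad q(z):=z^t-(1-z)\pi(z),$$

and $q\in\mathcal P$. Right multiplication by the projection $I-OO^\top$ annihilates the term containing $w$. Since $\|S\|_2\le1$, we obtain

$$\|T(x)-x\|\ge\|q(S_0)YU(I-OO^\top)\|\ge(1-\|U'\|)\|q(S_0)Y\|.$$

Now (2.9) proves (a).

*Proof of (b).* Make the change of variables

$$\Theta:=\operatorname{diag}\big((G+\sqrt\eta\,I)^{-1}G^{1/2},1\big)U'.$$

For each eigenvalue $\lambda$ of $G\in\Omega_\eta$, the number $\sqrt\lambda/(\lambda+\sqrt\eta)$ lies between two positive constants depending only on $d$. By (2.6) and the bounded density of $U'$, the pair $(G,\Theta)$ has density at most $C'/\eta$ and satisfies $\|\Theta\|\le C'$. Here $C'$ depends only on $n,t,a,\alpha$. The pair is independent of the seed.

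The two middle terms of (2.8) are known linear functions of

$$\operatorname{diag}(G^{1/2},1)U'=\operatorname{diag}(G+\sqrt\eta\,I,1)\Theta .$$

Therefore, once $\Theta$ and the seed are fixed, every answer is an affine function of $G$ with coefficients determined by the earlier answers. The method, followed by the computation of $p$, is then a $(D-2)$-scheme. Applying Lemma 2.3 and integrating over $\Theta$ and the seed proves (b). □

We next choose $S_0$ and $Y_0$ so that a small residual reveals an approximate null vector of $G$. One block encodes $G$, and a second block prevents polynomials of degree greater than $n$ from helping.

**Lemma 2.5.** *Put $a:=d+2t+2$. There is $B\ge1$, depending only on $n,t$, with the following property. For every $\Lambda\ge1$ and every $\eta$ as above, there are an admissible $S_0\in\mathbb R^{a\times a}$, a matrix $Y_0\in\mathbb R^{a\times(d+1)}$, and a Borel map $\hat p$ from $\mathcal P$ to the unit sphere of $\mathbb R^d$ such that, for all $G\in\Omega_\eta$ and $Y=Y_0\operatorname{diag}(G^{1/2},1)$:*

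*(a) some $q\in\mathcal P$ of degree at most $n$ satisfies $\|q(S_0)Y\|\le B\sqrt\eta$;*

*(b) if $q\in\mathcal P$ and $\|q(S_0)Y\|\le\Lambda\sqrt\eta$, then $\hat p(q)^\top G\hat p(q)\le4d\Lambda^2\eta$.*

*Proof.* Let $|q|$ be the Euclidean norm of the monomial coefficients of $q$. For $\sigma\in(0,1]$, expand $q\in\mathcal P$ as

$$q(z)=\sum_{j=0}^{2t+1}\xi_j\Big(\frac{z-1+\sigma}{\sigma}\Big)^j,\qquad \sum_j\xi_j=1 .$$

The numbers $\xi_j\sigma^{-j}$ are the Taylor coefficients at $1-\sigma\in[0,1]$. Hence there is $B_0\ge1$, depending only on $t$, such that

$$B_0^{-1}\max_j|\xi_j|\sigma^{-j}\le|q|\le B_0\max_j|\xi_j|\sigma^{-j}. \tag{2.10}$$

Set $\sigma:=1/(2(2t+1)B_0\Lambda)$ and $\delta:=\sqrt\eta$.

Let $Z$ be the shift on $\mathbb R^d$ with $Ze_0=0$ and $Ze_j=e_{j-1}$. Let $Z'$ be the analogous shift on $\mathbb R^{2t+2}$, and let $e'$ be the last basis vector of that space, so that $\|q(Z')e'\|=|q|$. With $V:=\operatorname{diag}(\delta^{j-n})_{j=0}^n$, define

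$$S_0:=\begin{pmatrix}(1-\sigma)I+\sigma Z&0\\0&Z'\end{pmatrix},\qquad
Y_0:=\begin{pmatrix}V&0\\0&\delta\sigma^ne'\end{pmatrix}.$$

The matrix $S_0$ is admissible.

Define $p\in\mathbb R^d$ by $p_j:=\xi_j\delta^{j-n}$. Put $\hat p(q):=p/\|p\|$, or $\hat p(q):=e_0$ if $p=0$. Row $0$ of $\sum_j\xi_jZ^jV$ is $p^\top$. Row $i$ is $\delta^i$ times a shifted and truncated copy of $p^\top$. Since $0\preceq G\preceq I$, we obtain

$$p^\top Gp+\eta\sigma^{2n}|q|^2\le\|q(S_0)Y\|^2\le p^\top Gp+n\eta\|p\|^2+\eta\sigma^{2n}|q|^2. \tag{2.11}$$

For (a), let $v$ be the eigenvector in the definition of $\Omega_\eta$. Since $n\delta\le1/4$, the number $c:=\sum_{j=0}^n\delta^{n-j}v_j$ satisfies $|c|\ge1/4$. Take $\xi_j:=\delta^{n-j}v_j/c$ for $j\le n$ and $\xi_j:=0$ otherwise. Then $q\in\mathcal P$, $p=v/c$, and $\sigma^n|q|\le4B_0$ by (2.10). Thus (2.11) proves (a) with $B:=4\sqrt{d+B_0^2}$.

For (b), inequality (2.11) gives $p^\top Gp\le\Lambda^2\eta$ and $\sigma^n|q|\le\Lambda$. By (2.10), $|\xi_j|\le B_0\Lambda\sigma$ for $j>n$, so $\sum_{j>n}|\xi_j|\le1/2$. Therefore

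$$\frac12\le\sum_{j\le n}|\xi_j|\le\sum_{j\le n}|p_j|\le\sqrt d\,\|p\|.$$

Normalizing $p$ proves (b). □

*Proof of Theorem 2.1.* Recall that $\kappa_n-1=D-2$. Put $\alpha:=\varepsilon/4$ and $\Lambda:=4B/\varepsilon^2$. Let $C$ be the larger of the constants in Lemma 2.4 for the sizes $d+2t+2$ and $d+2t+3$. These numbers do not depend on $\eta$. We can therefore choose $\eta$ so small that

$$C(4d\Lambda^2)^{1+\gamma}\eta^\gamma\le\varepsilon/2. \tag{2.12}$$

Take $S_0,Y_0$ from Lemma 2.5.

(i) Apply Lemma 2.4 to $S_0,Y_0$. We have $b\ne0$ because $Y\neq0$, and $r_n(T)\le B\sqrt\eta$ by Lemma 2.5(a). Suppose that $\|x-T(x)\|\le r_n(T)/\varepsilon$ and that the inequality in Lemma 2.4(a) holds. Then $\|q(S_0)Y\|\le\Lambda\sqrt\eta$, and hence

$$\hat p(q)^\top G\hat p(q)\le4d\Lambda^2\eta. \tag{2.13}$$

The vector $\hat p(q)$ is determined by the record. By Lemma 2.4(b) and (2.12), event (2.13) has probability at most $\varepsilon/2$. Thus (i) fails with probability at most $\alpha+\varepsilon/2<\varepsilon$.

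(ii) We add an eigenvalue close to $1$ that carries almost all of the initial residual. Put $\omega:=B\sqrt\eta/\varepsilon$. Since $I-S_0$ is invertible, we can choose $\nu\in(0,1)$ so small that

$$R_\nu:=\nu\big(S_0-(1-\nu)I\big)^{-1}$$

exists and $\|R_\nu Y\|\le\alpha\omega$ for all $G\in\Omega$. Apply Lemma 2.4 to

$$S_0':=\begin{pmatrix}S_0&0\\0&1-\nu\end{pmatrix},\qquad
Y_0':=\begin{pmatrix}R_\nu Y_0\\ (0,\dots,0,\omega)\end{pmatrix}.$$

For every polynomial $Q$, the resulting instance satisfies

$$\|Q(S)b\|^2=\|Q(S_0)R_\nu Y\|^2+\omega^2Q(1-\nu)^2. \tag{2.14}$$

In particular, $\omega\le\|b\|\le(1+\alpha)\omega$. Taking $Q(z)=q(z)(z-1+\nu)/\nu$, with $q$ from Lemma 2.5(a), gives

$$r_{n+1}(T)\le B\sqrt\eta\le\varepsilon\|b\|.$$

Now let $Q\in\mathcal P$ be the polynomial supplied by Lemma 2.4(a). Suppose that its inequality holds and that $\|x-T(x)\|<(1-\varepsilon)\|b\|$. Then

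$$\|Q(S)b\|\le\frac{(1-\varepsilon)(1+\alpha)}{1-\alpha}\,\omega\le\Big(1-\frac\varepsilon2\Big)\omega .$$

By (2.14), $\beta:=Q(1-\nu)$ satisfies $|\beta|\le1-\varepsilon/2$. Polynomial division gives a unique $q\in\mathcal P$, determined by the record, such that

$$Q(z)=\beta+(1-\beta)\frac{z-1+\nu}{\nu}\,q(z).$$

(On records with $\beta=1$, set $q:=1$.) Since $Q(S_0)R_\nu Y=\beta R_\nu Y+(1-\beta)q(S_0)Y$, equation (2.14) yields

$$\frac\varepsilon2\|q(S_0)Y\|\le\omega+\alpha\omega\le2\omega .$$

Hence $\|q(S_0)Y\|\le\Lambda\sqrt\eta$, and (2.13) follows. As in (i), the failure probability is at most $\alpha+\varepsilon/2<\varepsilon$.

Finally, (i) with $\varepsilon<\min\{1/2,1/\Gamma\}$ shows that Problem 1.1 requires at least $\kappa_n$ inner products. Algorithm 2.1 attains this number. □

### 2.3 Complexity analysis when storage is bounded

Allow a method to discard vectors, and say that it has *storage $m$* if its list never contains more than $m$ vectors. In this subsection, inner products and scalar memory are free. A *step* is an operation of type (O2) or (O3).

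**Theorem 2.2.** *Let $n,t\ge1$ and $m\ge4$.*

*(i) If $mt+1<\kappa_n$, both statements of Theorem 2.1 hold for every method with storage $m$ and at most $t$ steps, however many inner products it takes.*

*(ii) There is a deterministic method with storage $m$, using neither (O3) nor $S^\top$, that attains $r_n(T)$ in at most $n^2/(2(m-3))+2n$ steps.*

*Consequently, the worst-case number of steps needed to come within any fixed factor $\Gamma\ge1$ of $r_n(T)$, with probability at least $1/2$, is $(1+o(1))\,n^2/(2m)$ as $m\to\infty$ with $m=o(n)$.*

*Proof.* (i) Maintain the Gram matrix of the list. Initially this takes one inner product. Each step requires at most $m$ more, while linear combinations and deletions require none. Every request of type (O4) can be answered from this matrix. The method is therefore simulated by an $(mt+1,t)$-method, and Theorem 2.1 applies.

(ii) Put $h:=m-3$, and keep $b$ throughout. For each $i\ge0$ with $ih<n$, start from $S^{ih}b$ and generate $S^{ih+1}b,\dots,S^nb$. Retain the first $h$ of these vectors and use two working positions for the rest. Take the inner products of each new vector with itself, with $b$, and with the retained vectors. The last retained vector starts the next pass.

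Together with $\langle b,b\rangle$, these passes give the Gram matrix of $b,Sb,\dots,S^nb$. They use

$$\sum_{i\ge0}\max\{n-ih,0\}\le\frac{n^2}{2h}+n$$

products. The Gram matrix determines the coefficients of a minimizer in (1.2), and Horner's rule forms it with $n-1$ further products.

The last assertion follows by comparing (ii) with the lower bound $(\kappa_n-1)/m$ from (i). □

## 3 Examples

We first apply Theorem 2.1 to three-term conjugate gradient directions.

**Corollary 3.1.** *Start iteration (1.1) at $x_0=0$. Suppose that its initial direction, coefficients, and vectors $w_j$ are chosen by any rule, possibly random, built from (O1)–(O4). Suppose also that each iteration uses at most $c\ge1$ inner products and at most $c$ products, counting initialization in the first iteration. For every $n\ge1$ and $\varepsilon\in(0,1)$, there is an affine nonexpansive $T$ with a unique fixed point and $T(0)\neq0$ such that $r_{n+1}(T)\le\varepsilon\|T(0)\|$ and, with probability at least $1-\varepsilon$,*

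$$\|x_j-T(x_j)\|\ge(1-\varepsilon)\|T(0)\|\qquad\text{for all }\ 0\le j<\frac{n(n+3)}{2c}.$$

*Proof.* Each of these at most $\kappa_n$ iterates is the output of a $(\kappa_n-1,\kappa_n)$-method. Apply Theorem 2.1(ii) with tolerance $\varepsilon/\kappa_n$, take a union bound, and fix $b$ by Fubini's theorem. □

The proof does not use the form of (1.1). It applies to every iteration with the same operation counts.

Next, let the hard constraints be affine subspaces $C^{(1)},\dots,C^{(J)}$ with a common point. Their intersection is the fixed point set both of an average of the metric projections $P_{C^{(i)}}$ and of their composition. The average has a symmetric linear part, so $2n$ inner products suffice to attain its value of $r_n$. For the composition, the full lower bound applies. The factorization in the following proof is a special case of the results in [19].

**Corollary 3.2.** *In Theorem 2.1, one can take $T=P_{C^{(J)}}\cdots P_{C^{(1)}}$ for finitely many affine subspaces with exactly one common point. Here the products in (O2) refer to the composition, not to its individual factors.*

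*Proof.* Let $S,b$ be given by Theorem 2.1, and put $S':=(I+S)/2$. If $\|S'x\|=\|x\|$, strict convexity of the norm gives $Sx=x$, and hence $x=0$. Thus $\|S'\|_2<1$. Define

$$T'(x,y):=(S'x+b/2,\,0)\qquad\text{on }\mathbb R^N\times\mathbb R^N .$$

A method for $T'$ is simulated by a method for $T$ with the same counts, because all second components are explicit. The initial residual and all the values $r_j$ are halved, while the residual at $(x,y)$ is at least $\|x-T(x)\|/2$. Both statements of Theorem 2.1 therefore hold for $T'$.

Write $S'=OH$, with $O$ orthogonal and $0\preceq H\prec I$. Choose an integer $l\geq2$ such that $c:=\cos^{2l}(\pi/(2l))\ge\|H\|_2$, and put $H':=H/c$. Project successively onto $\mathbb R^N\times\{0\}$, onto

$$\{(H'^{1/2}u,(I-H')^{1/2}u):u\in\mathbb R^N\},$$

and onto $\mathbb R^N\times\{0\}$ again. This sends $(x,y)$ to $(H'x,0)$.

With $\theta_j:=j\pi/(2l)$, next project onto $\{(\cos\theta_j\,u,\sin\theta_j\,Ou):u\in\mathbb R^N\}$ for $j=1,\dots,l$. Then project onto $\{(\sin\theta_j\,u,\cos\theta_j\,u):u\in\mathbb R^N\}$ for $j=1,\dots,l$. The result is $(cOH'x,0)=(S'x,0)$.

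Translating all these subspaces to pass through the unique fixed point of $T'$ gives the required representation. □

## 4 Conclusion

We determined how many inner products a method needs, in exact arithmetic and uniformly over the dimension, to come within a fixed factor of $n$ GMRES steps on affine nonexpansive mappings. The number is exactly $n(n+3)/2$, whereas $2n$ suffice for affine gradient mappings. The lower bound allows randomization, transposes, auxiliary vectors, and any prescribed finite number of evaluations, and it holds for compositions of projections.

Three-term conjugate gradient directions may be effective on particular problems, as in the experiments of [10], where $T$ is an average of projections. However, no rule with boundedly many inner products and evaluations per iteration gives them the optimality of conjugate gradients on all nonexpansive mappings, even approximately.
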